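# Optimal Error Exponents for Entanglement-Assisted Communication Near Capacity via an Operator Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that random coding meets the meta-converse for entanglement-assisted communication near capacity. For every finite-dimensional quantum channel with positive dispersion, there is a rate $R_0$ below capacity such that, at all rates above $R_0$, position-based coding attains the Matthews–Wehner lower bound on the error probability up to a factor polynomial in the blocklength. Between $R_0$ and capacity, the reliability function exists, is convex, equals the exponent of an explicit sequence of semidefinite programs, and is not increased by non-signaling assistance. The dispersion hypothesis cannot be removed.

The code is built from a fixed point of a nonlinear map on positive operators, whose regularity yields an operator form of Stein's integration by parts. We do not obtain a single-letter formula or an explicit value of $R_0$.

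## 1. Introduction

For a discrete memoryless channel, the random coding bound [1] and the sphere-packing bound [2] have the same exponent between the critical rate and capacity. At these rates a randomly chosen code is essentially the best possible. The same is now known for classical-quantum channels. The converse is due to Dalai [3], with a refinement in [4]. Achievability was proved by Renes [5] and by Li and Yang [6], and in one-shot form by Cheng and Liu [7].

For a general quantum channel, the closest analogue of Shannon's setting allows shared entanglement, since the capacity then has a single-letter formula [8]. Random coding is replaced by position-based coding [9]. Sphere packing is replaced by the meta-converse of Matthews and Wehner [10], a semidefinite program. Cheng and Liu used their operator layer cake theorem to bound the error of position-based coding in terms of the Petz–Rényi information. Their survey table leaves the converse open for entanglement-assisted classical and quantum communication and for non-signaling assistance. This suggests the following question.

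> **Question.** For a general quantum channel, does position-based coding attain the optimal error exponent on an interval of rates below capacity?

The neighboring regimes are better understood. The strong converse exponent was found in [12, 13]; see also [14]. The second-order expansion at fixed error was studied in [15] and determined in [16]. Below capacity, Cheng and Berta [11] report matching bounds for classical, classical-quantum and covariant channels. There are several obstacles to going further.

1. The Petz–Rényi information of a channel can be strictly superadditive [11]. Independent and identically distributed inputs are therefore suboptimal in general.
2. The meta-converse error is not linear in the input state, so one cannot simply condition on a type.
3. The rounding method of [14] compares success probabilities, which does not control an exponentially small error.
4. A good input for the meta-converse needs a small likelihood-ratio tail at one threshold. A random code also pays for outcomes that come close to that threshold.

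We answer the question affirmatively for every finite-dimensional channel with positive dispersion. Theorem 2.2 provides $R_0$ below capacity and a constant $c$ such that
$$
\varepsilon_{\rm MC}\le\varepsilon_{\rm NS}\le\varepsilon_{\rm EA}\le\varepsilon_{\rm PB}\le n^{c}\,\varepsilon_{\rm MC}
$$
for all large blocklengths $n$ and all message sizes $M\ge e^{nR_0}$. The subscripts refer to the meta-converse and to non-signaling, entanglement-assisted and position-based codes. Theorem 2.3 shows that the meta-converse of every finite-dimensional channel is approximately supermultiplicative. Together they identify the reliability function between $R_0$ and capacity and prove that it is convex there.

The main step is the choice of the shared state. We construct it as a sum of layers. Each layer is as large as possible subject to an error constraint, and the constraint depends on the environment state produced by all the layers together. The resulting fixed-point equation has a solution that is close to a product at almost every site, in the operator order. For such an input, outcomes near the threshold cost at most a constant times as much as outcomes beyond it. A comparison argument then shows that no input does substantially better, even in the meta-converse.

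The decoder is the one in [7]. We also use universal symmetric states [19, 20], an identity of Jucys [21], and the idea behind Stein's method [22]. Our regularity condition is a multiplicative relative of the Lipschitz condition in [23].

Section 2 states the results and collects one-shot tools. Sections 3–5 prove the matching bound. Section 6 treats the reliability function, and Section 7 concludes. Appendix A describes the capacity-achieving inputs.

### 1.1. Notation

All spaces are finite-dimensional and logarithms are natural. We write $\{A\ge B\}$ for the spectral projection of $A-B$ onto $[0,\infty)$, and $\operatorname{Re}A=(A+A^\dagger)/2$. The relation $A\asymp_aB$ means $e^{-a}B\le A\le e^aB$. The relation $A\lesssim B$ means $A\le n^cB$ for all large $n$, with constants depending only on the channel and on fixed parameters.

Subscripts on a vector denote its marginals. For $\xi\ge0$, the purification $|\xi\rangle=\sum_a|a\rangle\otimes\sqrt\xi|a\rangle$ has reference marginal $\xi^T$.

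The function $h(x)=x/(1+x)$ is operator monotone. It satisfies $h(xy)\ge h(x)h(y)$, and $h(cx)\le ch(x)$ for $c\ge1$. Hence $A\asymp_aB$ implies $h(A)^\kappa\asymp_{\kappa a}h(B)^\kappa$ for $0<\kappa\le1$.

If $\pm A\le B$ and $B$ commutes with a Hermitian $G$, then
$$
\pm\operatorname{Re}(AG)\le\|G\|\,B,\tag{1}
$$
as one sees by writing $A=B^{1/2}A'B^{1/2}$ with $\|A'\|\le1$.

## 2. Entanglement-Assisted Coding and the Meta-Converse

**Definition 2.1.** Let $\mathcal N_{\mathsf A\to\mathsf B}$ be a channel, used $n$ times to send one of $M$ equiprobable messages.

1. In an *entanglement-assisted code*, Alice and Bob share an arbitrary state. Alice encodes her share into $\mathsf A^n$, and Bob measures his share together with $\mathsf B^n$.
2. In a *position-based code*, they share $M$ copies of a state $\vartheta_{\mathsf R\mathsf A^n}$. To send $m$, Alice transmits her part of the $m$-th copy.
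3. In a *non-signaling code*, the encoder and decoder form an arbitrary non-signaling bipartite operation.

The infima of the average error probability are $\varepsilon_{\rm EA}(n,M)$, $\varepsilon_{\rm PB}(n,M)$ and $\varepsilon_{\rm NS}(n,M)$.

Let $\Upsilon$ be the unnormalized Choi operator of $\mathcal N$. For real $M\ge1$, the meta-converse is
$$
\varepsilon_{\rm MC}(n,M)=\min\Big\{1-\operatorname{Tr}[\Upsilon^{\otimes n}W]:\ 0\le W\le\varphi^T\otimes\mathbf 1,\ \operatorname{Tr}\varphi=1,\ \operatorname{Tr}_{\mathsf R^n}W\le\mathbf 1/M\Big\}.\tag{2}
$$
Equivalently, it is the least value of $\operatorname{Tr}[\omega(\mathbf 1-T)]$ over outputs $\omega_{\mathsf R\mathsf B^n}$ of pure inputs and tests $0\le T\le\mathbf 1$ with $\operatorname{Tr}[T(\omega_{\mathsf R}\otimes\sigma)]\le1/M$ for all states $\sigma$. It is nondecreasing in $M$ and nonincreasing in $n$. By [10, 17], $\varepsilon_{\rm MC}\le\varepsilon_{\rm NS}\le\varepsilon_{\rm EA}\le\varepsilon_{\rm PB}$.

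For a state $\tau$ on $\mathsf A$, put $\omega^\tau=\mathcal N(|\tau\rangle\langle\tau|)$ and $I(\tau)=D(\omega^\tau\|\tau^T\otimes\mathcal N(\tau))$. The capacity is $C=\max_\tau I(\tau)$ [8]. We say that $\mathcal N$ has *positive dispersion* if every maximizer $\tau$ has positive information variance:
$$
\operatorname{Tr}\Big[\omega^\tau\big(\log\omega^\tau-\log(\tau^T\otimes\mathcal N(\tau))-C\big)^2\Big]>0.
$$

**Theorem 2.2 (Matching bounds).** *If $\mathcal N$ has positive dispersion, there are $R_0<C$, $c$ and $n_0$ such that*
$$
\varepsilon_{\rm PB}(n,M')\le n^c\,\frac{M'}{M}\,\varepsilon_{\rm MC}(n,M)
$$
*for all integers $n\ge n_0$ and $M'\ge M\ge e^{nR_0}$.*

**Theorem 2.3 (Product inequality).** *For every channel there is a constant $c$ with the following property. If $0<\varepsilon_i\le\varepsilon_{\rm MC}(n_i,M_i)$ and $g_i=(n_i+1+\log(1/\varepsilon_i))^c$ for $i=1,\dots,k$, then*
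$$
\varepsilon_{\rm MC}\Big(\sum_in_i,\ \prod_ig_iM_i\Big)\ge\prod_i\frac{\varepsilon_i}{g_i}.
$$

**Theorem 2.4 (Reliability function).** *Let $\mathcal N$ have positive dispersion. For $R_0<R<C$, the limit*
$$
E(R)=\lim_{n\to\infty}-\frac1n\log\varepsilon_\bullet\big(n,\lceil e^{nR}\rceil\big)
$$
*exists and is the same for $\bullet\in\{{\rm PB},{\rm EA},{\rm NS},{\rm MC}\}$. On this interval $E$ is convex and $1$-Lipschitz, and $\varepsilon_{\rm PB}(n,\lceil e^{nR}\rceil)\lesssim e^{-nE(R)}$. The optimal infidelity of entanglement-assisted entanglement transmission at rate $R/2$ also has exponent $E(R)$.*

**Remark 2.5.** The dispersion hypothesis is needed in Theorem 2.2. Consider the classical channel that maps $x\in\{1,2,3\}$ to a uniformly random $y\ne x$. Its capacity is $\log(3/2)$. Testing the support shows that $\varepsilon_{\rm MC}(n,M)=0$ for $M\le(3/2)^n$.

On the other hand, any two input words have a common output. Alice's encodings of two messages decompose the same marginal of Bob into $3^n$ pieces each. Some pair of pieces has fidelity at least $e^{-O(n)}$, so $\varepsilon_{\rm EA}(n,M)\ge e^{-O(n)}$ for $M\ge2$.

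### 2.1. Symmetric operators

Divide the $n$ sites into classes of sizes $n_x$. Let $V=\bigotimes_jV_j:\mathsf A^n\to\mathsf B^n\mathsf E^n$, where $V_j$ is a minimal Stinespring isometry of $\mathcal N$ restricted to a subspace that depends only on the class of $j$. Let $\Gamma$ be the group of permutations within classes. An operator is *symmetric* if it commutes with $\Gamma$, and *permutation invariant* if it commutes with all permutations. Elements of the group algebra of $\Gamma$ commute with symmetric operators and are intertwined by $V$.

Put $d=|\mathsf A||\mathsf B|^2$ and $\nu=\prod_x(n_x+1)^{d^2}$. Define the central element
$$
\Omega=\prod_x\frac{\sum_{\pi\in S_{n_x}}d^{\operatorname{cyc}(\pi)}\,\pi}{d^2(d^2+1)\cdots(d^2+n_x-1)},
$$
where $\operatorname{cyc}$ counts cycles. On $(\mathbb C^d)^{\otimes n_x}$, each factor is the Hilbert–Schmidt average $\int\tau^{\otimes n_x}d\tau$. The element $\Omega$ acts on $\mathsf A^n$, on $\mathsf R^n$ and on $(\mathsf{BE})^n$. We use the following facts.

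**(S1)** We have $\Omega=\Omega^T>0$ and $\operatorname{Tr}\Omega\le1$. Every symmetric $\xi\ge0$ satisfies $\xi\le\nu\operatorname{Tr}[\xi]\,\Omega$ [19, 20]. The analogous statements hold for $\Omega_{\mathsf B}=\int\tau^{\otimes n}d\tau$, averaged over states of $\mathsf B$, and permutation-invariant operators on $\mathsf B^n$.

**(S2)** Let $j$ lie in class $x$, and let $\Omega_{(j)}$ be the element $\Omega$ of the other $n-1$ sites. Jucys's identity [21] gives
$$
\Omega=\Omega_{(j)}J_j,\qquad J_j=\frac{d+\sum_i(i\,j)}{d^2+n_x-1},
$$
where $i$ runs over the other sites of the class. The two factors commute. The numerator has positive integer eigenvalues, so $(d^2+n)^{-1}\le J_j\le1$.

**(S3)** A symmetric operator has at most $\nu$ distinct eigenvalues. For symmetric $\xi\ge0$ we have $|\xi\rangle=\nu'\int\langle\psi|\xi\rangle\,|\psi\rangle\,d\psi$, where $\nu'\le\nu$ and $|\psi\rangle=\bigotimes_x|\psi_x\rangle^{\otimes n_x}$ with Haar-random unit vectors $\psi_x$.

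**(S4)** Let $\xi,H\ge0$ be symmetric and let $Y=\Omega^{-1}(q^{-1}+\varepsilon^{-1}H)$. If $\xi\le Y^{-1}$, then $\xi\le q\Omega$ and $\operatorname{Tr}[\xi H]\le\varepsilon$. Conversely, if $\xi\le r\Omega$, then (S1) gives
$$
\xi^{1/2}Y\xi^{1/2}\le r/q+\nu\operatorname{Tr}[\xi H]/\varepsilon.
$$

Given $\gamma>0$, a symmetric state $\sigma>0$ on $\mathsf B^n$ and a symmetric $Z>0$ on $\mathsf A^n$, define for $q>0$
$$
\rho=\operatorname{Tr}_{\mathsf B^n}[VZV^\dagger],\qquad X_q=q\gamma\,\Omega\,(\sigma\otimes\rho^{-1}),\qquad H_q=V^\dagger h(X_q)V.\tag{3}
$$
Here $\Omega$ acts on $(\mathsf{BE})^n$. For $a\ge1$ we have $H_q\le H_{aq}\le aH_q$.

### 2.2. One-shot bounds

**Lemma 2.6.** *Let $\omega=\mathcal N^{\otimes n}(\vartheta_{\mathsf R\mathsf A^n})$ for a state $\vartheta$, and let $Y\ge0$ act on $\mathsf R\mathsf B^n$. Then*
$$
\varepsilon_{\rm PB}(n,M)\le2\|\omega^{1/2}-Y\|_2^2+2M\big\|\operatorname{Tr}_{\mathsf R}[\vartheta_{\mathsf R}^{1/2}Y]\big\|_2^2.
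$$

*Proof.* Put $Y_m=Y_{\mathsf R_m\mathsf B^n}\otimes\bigotimes_{m'\ne m}\vartheta_{\mathsf R_{m'}}^{1/2}$. On the support of $\sum_{m'}Y_{m'}$, decode with $\Lambda_m=\mathrm D\log[\sum_{m'}Y_{m'}](Y_m)$. The tilting inequality of [7] at order $1/2$ states that $\operatorname{Tr}[A^2\,\mathrm D\log[A+B](B)]\le\operatorname{Tr}[AB]$ for $A,B\ge0$. Thus
$$
\operatorname{Tr}[Y_m^2(\mathbf 1-\Lambda_m)]\le\sum_{m'\ne m}\operatorname{Tr}[Y_mY_{m'}]=(M-1)\big\|\operatorname{Tr}_{\mathsf R}[\vartheta_{\mathsf R}^{1/2}Y]\big\|_2^2.
$$
The square root of Bob's state is at Hilbert–Schmidt distance $\|\omega^{1/2}-Y\|_2$ from $Y_m$. The triangle inequality finishes the proof. ∎

For a symmetric state $\varphi$, let $P_r$ be the spectral projection of $\varphi\Omega^{-1}$ onto $[r,2r)$. By (S1),
$$
\varphi\le\varepsilon\Omega+2\sum_rr\Omega P_r,\qquad r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[\varepsilon,\nu].\tag{4}
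$$

**Lemma 2.7 (From tests to layers).** *Let $\Psi=V|\varphi\rangle$, let $T$ be a test on $\mathsf R^n\mathsf B^n$, and let $\Psi'$ be a vector with $\Psi'_{\mathsf E^n}\le\Lambda\rho$. Then, for every $r>0$,*
$$
r\operatorname{Tr}[\Omega P_rH_{r/\Lambda}]\le2\|\Psi-T\Psi'\|^2+2\gamma\operatorname{Tr}[T(\varphi^T\otimes\sigma)].
$$

*Proof.* Put $\mathbb X=\gamma\,\varphi^T\otimes\sigma\otimes(\Lambda\rho)^{-1}$. Expanding in a common eigenbasis of $\varphi$ and $\Omega$ shows that the left side is at most $\langle\Psi|h(\mathbb X)|\Psi\rangle$. Since $h(x)\le\min\{1,x\}$, this is at most $2\|\Psi-T\Psi'\|^2+2\langle\Psi'|T\mathbb XT|\Psi'\rangle$.

The vector $(\Lambda\rho)^{-1/2}\Psi'$ has marginal at most $\mathbf 1$ on $\mathsf E^n$, hence also on $\mathsf R^n\mathsf B^n$. The last expectation is therefore at most $\gamma\operatorname{Tr}[T^2(\varphi^T\otimes\sigma)]$. ∎

**Lemma 2.8 (From layers to states).** *Let $0\le\xi_q\le q\Omega$ be symmetric for $q$ in a finite set $\mathcal Q$, and let $z=\sum_q\operatorname{Tr}\xi_q>0$. With $\mathsf R'$ consisting of a flag and $\mathsf R^n$, put*
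$$
|\zeta\rangle=z^{-1/2}\sum_q|q\rangle|\xi_q\rangle,\qquad\Xi=\sum_qq\,|q\rangle\langle q|\otimes\Omega,\qquad\mathbb X=\gamma\,\Xi\otimes\sigma\otimes\rho^{-1}.
$$
*Then $\zeta_{\mathsf R'}\le|\mathcal Q|\,\Xi/z$. For every function $g$,*
$$
\langle\zeta|V^\dagger g(\mathbb X)V|\zeta\rangle=z^{-1}\sum_q\operatorname{Tr}[\xi_qV^\dagger g(X_q)V].
$$

*Proof.* The first claim is the pinching inequality for the flag. For the second, a spectral projection of $\Omega$ has the same effect on $|\xi_q\rangle$ whether it acts on $\mathsf R^n$ or on $\mathsf A^n$. ∎

## 3. Reduction to Constant Compositions

In Sections 3–5, the channel has positive dispersion. We restrict $\mathsf B$ so that $\mathcal N(\mathbf 1)>0$.

Decompose $\mathsf A=\bigoplus_x\mathsf A_x$ into irreducible subspaces of the $*$-algebra generated by the range of $\mathcal N^\dagger$, and use a basis adapted to this decomposition. The channel annihilates the off-diagonal blocks. Let $V_x$ be a minimal isometry of its restriction to $\mathsf A_x$. Call a distribution $p$ *optimal* if $\bigoplus_xp_x\theta_x$ achieves capacity for some states $\theta_x$.

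**Lemma 3.1.** *There is a state $\sigma_\star>0$ such that $I_x(\tau):=D(\omega^\tau\|\tau^T\otimes\sigma_\star)\le C$ for all $x$ and all states $\tau$ on $\mathsf A_x$. If $\bigoplus_xp_x\theta_x$ achieves capacity, then $\sum_xp_x\mathcal N(\theta_x)=\sigma_\star$. Moreover, put*
$$
\rho_x=\operatorname{Tr}_{\mathsf B}[V_x\theta_xV_x^\dagger],\quad L_x=\log(\sigma_\star\otimes\rho_x^{-1})+C,\quad Q_x=V_x^\dagger L_x(\mathbf 1-V_xV_x^\dagger)L_xV_x.
$$
*Then the following hold.*

1. *If $p_x>0$, then $\theta_x>0$, it is the only state with $I_x(\theta_x)=C$, and $V_x^\dagger L_xV_x=-\log\theta_x$.*
2. *With $v_x=\operatorname{Tr}[\theta_xQ_x]$, the number $\bar v=\sum_xp_xv_x$ is the information variance of the input. In particular $\bar v>0$.*

The proof is in Appendix A. A word $x^n$ divides the sites into classes and defines $V=\bigotimes_jV_{x_j}$. The next proposition is proved in Sections 4 and 5.

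**Proposition 3.2.** *For every optimal $p$ there is $\delta>0$ with the following property. Suppose that the type of $x^n$ is within $\ell_1$-distance $\delta$ of $p$, that $|\log M-nC|\le\delta n$, and that $e^{-\delta n}\le\varepsilon\le1$. Suppose that a symmetric state $\varphi$ and a test $T$ satisfy*
$$
\langle\varphi|V^\dagger(\mathbf 1-T)V|\varphi\rangle\le\nu\varepsilon,\qquad\operatorname{Tr}[T(\varphi^T\otimes\sigma')]\le\nu/M\tag{5}
$$
*for every permutation-invariant state $\sigma'$. Then $\varepsilon_{\rm PB}(n,M')\lesssim\varepsilon(1+M'/M)$ for all $M'$.*

*Proof of Theorem 2.2.* We first record the weak converse. Let $\omega$ be the output of a pure input with average single-site marginal $\bar\varphi$, and put $\varsigma=\omega_{\mathsf R}\otimes\mathcal N(\bar\varphi)^{\otimes n}$. Subadditivity and concavity of the conditional entropy $S(\mathsf B|\mathsf E)$ give $D(\omega\|\varsigma)\le nI(\bar\varphi)$. By data processing,
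$$
-\operatorname{Tr}[\omega T]\,\log\operatorname{Tr}[\varsigma T]\le nI(\bar\varphi)+\log2.\tag{6}
$$
Hence $\varepsilon_{\rm MC}(n,M_1)\gtrsim1$ for $M_1=\lceil e^{nC+2}\rceil$, and the theorem is trivial for $M\ge M_1$.

The optimal distributions form a compact set. Cover it by finitely many of the open balls supplied by Proposition 3.2. By compactness, we may choose $\delta>0$ smaller than all their radii such that every block-diagonal state with $I\ge C-\delta$ has its weights in one of these balls. Put $R_0=C-\delta/2$. Let $e^{nR_0}\le M\le M_1$ and $\varepsilon=\max\{\varepsilon_{\rm MC}(n,M),e^{-\delta n}\}$.

Take an optimizer of (2), pinch it according to the words $x^n$, and average over all permutations. It remains optimal. Some type class has weight at least $(n+1)^{-|\mathsf A|}\ge1/\nu$, and its words carry permuted copies of one pair $(\varphi,W)$. Normalize this pair and set $T=(\varphi^T)^{-1/2}W(\varphi^T)^{-1/2}$. Then (5) holds. We claim that
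$$
\varepsilon_{\rm PB}(n,M')\lesssim\varepsilon(1+M'/M)\quad\text{for all }M'.\tag{7}
$$
This is trivial if $\nu\varepsilon>1/n$. Otherwise (5) and (6) give $I(\bar\varphi)\ge C-\delta$ for large $n$. The state $\bar\varphi$ is block diagonal with the type of $x^n$ as its weights, so Proposition 3.2 applies.

Taking $M'=M_1$ in (7) gives $\varepsilon\gtrsim e^{-\delta n/2}$. For large $n$ it follows that
$$
\varepsilon=\varepsilon_{\rm MC}(n,M)>e^{-\delta n},\tag{8}
$$
and (7) is then the assertion. ∎

## 4. Regular Inputs and Tilting

We work under the assumptions of Proposition 3.2. A letter $x$, and each site carrying it, is *good* if $p_x>0$. For the other letters let $\theta_x$ be maximally mixed, and define $\rho_x$ and $L_x$ as before. At most $\delta n$ sites are not good. We write $\theta_j$ and $L_j$ for the corresponding operators at site $j$, and put $\Theta=\bigotimes_j\theta_j$.

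Constants in $O(\cdot)$ depend only on $\mathcal N$ and $p$. Choose a small $\kappa>0$ and put
$$
\ell=\log(1/\kappa),\qquad K=\kappa^{1/3},\qquad\eta=\kappa^3.
$$
Then choose $\beta>0$ small in terms of $\eta$, then $\delta$ small in terms of $\beta$, and finally take $n$ large.

Let $\sigma$ be the normalized Hilbert–Schmidt average of $\tau^{\otimes n}$ over the set $U$ of states with $\tau\asymp_\eta\sigma_\star$. Let $\mathcal C$ be the set of symmetric operators $Z$ such that

- $Z\asymp_{\eta n}\Theta$;
- for each good site $j$, there is $Z_j>0$ on the other sites with $Z\asymp_KZ_j\otimes\theta_j$.

This set is nonempty, convex and compact. For $Z\in\mathcal C$ and $\rho$ as in (3), the two conditions pass through the complementary channel and give
$$
e^{nC}\sigma\otimes\rho^{-1}\asymp_{2\eta n}e^{\sum_jL_j},\qquad\sigma\otimes\rho^{-1}\asymp_{2K}A_j\,e^{L_j}\quad(j\text{ good}).\tag{9}
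$$
Here $A_j>0$ acts trivially on site $j$. By averaging, we may take $A_j$ to be symmetric on the other sites.

For a good letter, define a state on $\mathsf{BE}$ by
$$
\tilde\theta_x\propto V_x\,e^{\log\theta_x-\kappa Q_x}V_x^\dagger+\kappa^2(\mathbf 1-V_xV_x^\dagger).
$$
The logarithm of the trace of the right side is $-\kappa v_x+O(\kappa^2)$. For the other letters let $\tilde\theta_x$ be maximally mixed. By (S1),
$$
\Delta:=\frac1n\Big(\log(\nu\Omega)-\sum_j\log\tilde\theta_j\Big)\ge0.
$$
This operator plays the role of the relative entropy of the empirical state.

**Proposition 4.1 (Tilting).** *Let $Z\in\mathcal C$, and let $t$ be a Hermitian element of the group algebra of $\Gamma$ with $t\asymp_{\eta n}e^{nC}\Omega$. Put $X=t(\sigma\otimes\rho^{-1})$, $h=h(X)$, $f=h^\kappa$, $H=V^\dagger hV$ and $F=V^\dagger fV$. Then*
$$
F\le O(1/\kappa)\,H,\tag{10}
$$
$$
V^\dagger f^{1/2}\Delta f^{1/2}V\le O(\kappa\ell)\,F+e^{-\kappa^2n}\,\Omega\Theta^{-1}.\tag{11}
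$$
*Inequality (11) also holds with $f$ and $F$ replaced by $\mathbf 1$.*

The meta-converse controls $H$, while a random code needs control of $F$. Inequality (10) says that these are equivalent for inputs in $\mathcal C$.

*Proof.* **Step 1: One site.** For now let $t$ be any positive scalar. Put $G_j=L_j+\log\tilde\theta_j$, so that $\|G_j\|=O(\ell)$. At a good site, Lemma 3.1 gives
$$
G_jV_j=(\mathbf 1-V_jV_j^\dagger)L_jV_j+V_j\big(\kappa v_{x_j}-\kappa Q_{x_j}+O(\kappa^2)\big).
$$
The terms containing $Q_{x_j}$ cancel in the following product:
$$
V_j^\dagger(\mathbf 1+\kappa L_j)G_jV_j=\kappa v_{x_j}+O(\kappa^2).\tag{12}
$$

Put $h_j=h(tA_j)$ and $f_j=h_j^\kappa$. By (9),
$$
h\asymp_{O(1)}h_j,\qquad f\asymp_{O(\kappa)}f_j,\qquad f\asymp_{2\kappa K}h(tA_je^{L_j})^\kappa.
$$
For scalars, $h(xe^y)=h(x)e^y/(1+(e^y-1)h(x))$. For bounded $y$ this gives
$$
h(xe^y)^\kappa=h(x)^\kappa\big(1+\kappa y+O(\kappa^2+\kappa h(x))\big).
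$$
Therefore
$$
\pm\big(f-f_j(\mathbf 1+\kappa L_j)\big)\le O(\kappa K)f_j+O(\kappa)h_j.
$$
The right side commutes with $G_j$. Apply (1) and Lemma 4.2 below, compress by $V$, and use (12). We obtain
$$
V^\dagger f^{1/2}G_jf^{1/2}V\ge\big(\kappa v_{x_j}-O(\kappa K\ell)\big)F-O(\kappa\ell)H.
$$
At the remaining sites $G_j\ge-O(1)$. Since $K\ell\to0$ as $\kappa\to0$, summing over all sites gives
$$
\frac1nV^\dagger f^{1/2}\Big(\sum_jG_j\Big)f^{1/2}V\ge\tfrac34\kappa\bar v\,F-O(\kappa\ell)H.\tag{13}
$$
All operators in (13) are symmetric. By restricting to each eigenspace of $t$, we see that (13) also holds when $t$ is the group algebra element in the statement.

**Step 2: Comparison with $\log X$.** By (9), $X\asymp_{3\eta n}\Omega e^{\sum_jL_j}$. Operator monotonicity of the logarithm gives
$$
\log X\ge n\Delta+\sum_jG_j-3\eta n-\log\nu.
$$
Together with (13), this yields
$$
V^\dagger f^{1/2}\Delta f^{1/2}V+\tfrac12\kappa\bar v\,F\le\frac1nV^\dagger(f\log X)V+O(\kappa\ell)H.\tag{14}
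$$
Since $X\le e^{O(n)}$, we have $f\log X\le O(n)\{X\ge\mathbf 1\}\le O(n)h$. As $\Delta\ge0$, inequality (10) follows.

**Step 3: Typicality.** For any $a>0$, functional calculus gives
$$
f\log X\le a\kappa n\,f+\kappa^{-1}e^{-a\kappa^2n}X^\kappa.
$$
At a good site,
$$
V_j^\dagger e^{\kappa L_j}V_j=\mathbf 1-\kappa\log\theta_j+O(\kappa^2)\le e^{O(\kappa^2)}\theta_j^{-\kappa}.
$$
At the other sites the bound holds with $e^{O(\kappa)}$. Using operator monotonicity of $x^\kappa$ and $\nu\Omega\Theta^{-1}\ge\mathbf 1$, we get
$$
V^\dagger X^\kappa V\le e^{O(\kappa^2)n}(\Omega\Theta^{-1})^\kappa\le\nu\,e^{O(\kappa^2)n}\,\Omega\Theta^{-1}.
$$
Take $a$ to be a large constant. Then (14) and $H\le F$ give (11). Finally,
$$
V^\dagger\Delta V\le\tfrac1n\log(\nu\Omega\Theta^{-1})+O(\kappa),
$$
and the last assertion follows from $\log y\le\kappa n+e^{-\kappa n}y$. ∎

**Lemma 4.2.** *Let $h>0$ and $h\asymp_{O(1)}h_j$, where $h_j$ commutes with a Hermitian $G$. With $f=h^\kappa$,*
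$$
\pm\big(f^{1/2}Gf^{1/2}-\operatorname{Re}(fG)\big)\le O(\kappa^2)\|G\|\,f.
$$

*Proof.* Let $g(z)=h^zGh^{-z}$. We have $g(1/2)=(h^{1/2}h_j^{-1/2})\,G\,(h_j^{1/2}h^{-1/2})$ and $g(-1/2)=g(1/2)^\dagger$. So $\|g(z)\|=O(\|G\|)$ on the lines $\operatorname{Re}z=\pm1/2$, and between them by the three-lines theorem. Cauchy's estimate gives
$$
\|g(\kappa/2)+g(-\kappa/2)-2G\|=O(\kappa^2)\|G\|.
$$
Multiply by $f^{1/2}$ on both sides. ∎

### 4.1. The fixed point

Take $\gamma=\varepsilon M$ in (3), and let $\mathcal Q=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[\varepsilon,1]$. For $Z\in\mathcal C$ and $q\in\mathcal Q$, put
$$
F_q=V^\dagger h(X_q)^\kappa V,\qquad Y_q(Z)=\Omega^{-1}\big(q^{-1}+\varepsilon^{-1}F_q\big)+e^{-\beta n}\Theta^{-1}.
$$

**Proposition 4.3.** *There is $Z\in\mathcal C$ with $Z=\sum_{q\in\mathcal Q}Y_q(Z)^{-1}$.*

*Proof.* The right side is continuous in $Z$. By Brouwer's theorem it suffices to show that it lies in $\mathcal C$. It is symmetric. The first defining condition follows from $|\mathcal Q|=O(n)$ and
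$$
e^{-\beta n}\Theta^{-1}\le Y_q\le(2\nu e^{\delta n}+1)\Theta^{-1}.
$$
The second condition is preserved under sums. We therefore fix $q$ and a good site $j$ with letter $x$, and write $J=J_j$ and $\theta'_j=V_j\theta_jV_j^\dagger$.

**Step 1: A Pinsker inequality.** We claim that on $(\mathsf{BE})^n$,
$$
\pm(J-\theta_j')\le O(\kappa^{1/2})+O(\kappa^{-1/2})\Delta.\tag{15}
$$
Let $(u_a)$ be an orthonormal Hermitian operator basis of one site, so that the swap is $\sum_au_a\otimes u_a$. Put $u_a'=u_a-\operatorname{Tr}[\tilde\theta_xu_a]$. Let $\bar u_a$ be $1/n_x$ times the sum of $u'_a$ over the other sites of the class. By (S2),
$$
J-\tilde\theta_j=\sum_a\bar u_a\otimes u_a+O(1/n).
$$

By the Golden–Thompson inequality, $\exp(\log\tilde\theta_x\pm\kappa^{1/2}u_a')$ has trace at most $e^{O(\kappa)}$. Put its normalization on the other sites of class $x$, and $\tilde\theta_i$ on the sites $i$ of the other classes. Applying (S1) to this state and taking logarithms gives
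$$
\pm\kappa^{1/2}n_x\bar u_a\le O(\kappa n)+\log(\nu\Omega_{(j)})-\sum_{i\ne j}\log\tilde\theta_i.
$$
The right side acts trivially on site $j$, and by (S2) it is at most $O(\kappa n)+n\Delta$. Now (15) follows from (1), $n_x\ge np_x/2$ and $\|\tilde\theta_j-\theta'_j\|=O(\kappa)$.

**Step 2: Replacing $J$ by $\theta_j$.** Put
$$
X'=J^{-1}X_q=q\gamma\,\Omega_{(j)}(\sigma\otimes\rho^{-1}),\qquad f'=h(X')^\kappa,\qquad F'=V^\dagger f'V.
$$
By (9), $X'\asymp_{O(1)}q\gamma\,\Omega_{(j)}A_j$. Hence $F'\asymp_{O(\kappa)}F^{(j)}$, where $F^{(j)}=V^\dagger h(q\gamma\,\Omega_{(j)}A_j)^\kappa V$ acts trivially on site $j$.

Since $J$ commutes with $f'$, we have $JF'=V^\dagger f'^{1/2}Jf'^{1/2}V$. Lemma 4.2, inequality (1) and $\theta_j'V=V\theta_j$ give
$$
\pm\big(V^\dagger f'^{1/2}\theta'_jf'^{1/2}V-F^{(j)}\theta_j\big)\le O(\kappa)F^{(j)}.
$$
Define
$$
N=q^{-1}+F_q/\varepsilon,\qquad N'=q^{-1}+F'/\varepsilon,\qquad N_j=q^{-1}+F^{(j)}/\varepsilon.
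$$
Combine the last estimate with (15) and both forms of (11), taking $t=q\gamma\,\Omega_{(j)}$. Since $q^{-1},\varepsilon^{-1}\le e^{\delta n}$, we obtain
$$
\pm(JN'-N_j\theta_j)\le O(\mu)N_j+\mathcal E,\tag{16}
$$
where $\mu=\kappa^{1/2}\ell$ and $\mathcal E=e^{-\kappa^2n/2}\,\Omega_{(j)}\Theta^{-1}$. The operator $\mathcal E$ commutes with both $J$ and $\theta_j$.

**Step 3: Inversion.** For every vector $u$,
$$
\langle u|J^{-1}N'|u\rangle=\max_w\big\{2\operatorname{Re}\langle w|N'|u\rangle-\langle w|JN'|w\rangle\big\},
$$
with the maximum at $w=J^{-1}u$. By (16) and $N'\asymp_{O(\kappa)}N_j$, the expression in braces differs from $2\operatorname{Re}\langle w|N_j|u\rangle-\langle w|N_j\theta_j|w\rangle$ by at most
$$
O(\mu)\big(\langle u|N_j|u\rangle+\langle w|N_j|w\rangle\big)+\langle w|\mathcal E|w\rangle.
$$
For a lower bound, insert $w=\theta_j^{-1}u$. For an upper bound, insert $w=J^{-1}u$ and complete the square with $N_j(\theta_j-O(\mu))>0$. In both cases $\langle w|\mathcal E|w\rangle\le O(n^2)\langle u|\mathcal E|u\rangle$. Thus
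$$
\pm(J^{-1}N'-N_j\theta_j^{-1})\le O(\mu)N_j+O(n^2)\mathcal E.\tag{17}
$$

Next we pass from $N'$ to $N$. Let $\lambda$ be the least eigenvalue of $\theta_x$, and let $P=\{J<\lambda/2\}$. By (16), $JN'\ge\frac34\lambda N'-\mathcal E$. Compressing by $P$ gives $PN'\le4\mathcal E/\lambda$. Since $J^\kappa N'\le N\le N'$ and $J$ commutes with these operators,
$$
0\le J^{-1}(N'-N)\le J^{-1}(\mathbf 1-J^\kappa)N'\le O(\kappa)N'+O(n)\mathcal E.
$$
So (17) also holds with $N$ in place of $N'$.

Multiply that inequality by $\Omega_{(j)}^{-1}$, which commutes with all its terms. As $\beta<\kappa^2/2$, we conclude that
$$
Y_q\asymp_{O(\mu)}\Omega_{(j)}^{-1}N_j\theta_j^{-1}+e^{-\beta n}\Theta^{-1}.
$$
The right side is the tensor product of $\theta_j^{-1}$ with an operator on the other sites. For small $\kappa$ we have $O(\mu)\le K$, and inverting proves the second condition. ∎

## 5. Optimality of Position-Based Coding

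We now prove Proposition 3.2. Let $Z$ be the fixed point, and let $\rho$, $H_q$, $F_q$ and $Y_q$ be the associated operators.

### 5.1. Localization

Put $\Pi=\{e^{\beta n}\Theta\ge\Omega\}$, which commutes with $\Omega$ and $\Theta$.

**Lemma 5.1.** *The state in (5) satisfies $\operatorname{Tr}[\varphi(\mathbf 1-\Pi)]\lesssim\varepsilon$.*

*Proof.* By (S3), it suffices to show that each product vector $\psi$ satisfies $\|(\mathbf 1-\Pi)\psi\|^2\le\varepsilon$ or $|\langle\psi|\varphi\rangle|^2\lesssim\varepsilon$. Let $\tau_x$ be the input marginal of $\psi_x$.

Suppose first that $\tau_x\le e^{\beta/4}\theta_x$ for all good $x$. Then $\psi_{\mathsf A^n}\le e^{\beta n/2}\Theta$. Since $\operatorname{Tr}[\Theta(\mathbf 1-\Pi)]\le e^{-\beta n}$, the first alternative holds.

Otherwise, Lemma 3.1 and compactness give $\sum_jI_{x_j}(\tau_{x_j})\le n(C-b)$, with $b>0$ depending on $\beta$ but not on $\delta$. Let $P=\{\varphi^T\ge\varepsilon\Omega\}$ on $\mathsf R^n$. Then $\operatorname{Tr}[\varphi^T(\mathbf 1-P)]\le\varepsilon$, so $\|(\mathbf 1-PT)V|\varphi\rangle\|^2\lesssim\varepsilon$. It follows that
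$$
|\langle\psi|\varphi\rangle|^2\lesssim\varepsilon+a,\qquad a:=\langle\psi|V^\dagger PTPV|\psi\rangle.
$$
Also $P\psi_{\mathsf R^n}P\le\nu\varphi^T/\varepsilon$, so (5) gives $\operatorname{Tr}[PTP(\psi_{\mathsf R^n}\otimes\sigma_\star^{\otimes n})]\lesssim1/(\varepsilon M)$.

Let $\omega_j$ be the output of $\psi_{x_j}$, and let $\varsigma_j=(\omega_j)_{\mathsf R}\otimes\sigma_\star$. Data processing for the Petz divergence of order $1+s\in(1,2]$ gives
$$
a^{1+s}\lesssim(\varepsilon M)^{-s}\prod_j\operatorname{Tr}[\omega_j^{1+s}\varsigma_j^{-s}].
$$
By the spectral theorem, each factor equals $\mathbb E\,e^{s\iota}$ for a random variable $\iota$ of mean $I_{x_j}(\tau_{x_j})$. We have $\mathbb E\,e^{-\iota}\le1$. We also have $\mathbb E\,e^{\iota}=O(1)$, because $\omega_j\le|\mathsf B|\,(\omega_j)_{\mathsf R}\otimes\mathbf 1$. Each factor is thus at most $\exp(s\,\mathbb E\iota+O(s^2))$, and
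$$
a^{1+s}\lesssim\exp\big(-n[s(b-2\delta)-O(s^2)]\big).
$$
Choose $s$ small in terms of $b$. For small $\delta$ this gives $a\lesssim\varepsilon$. ∎

### 5.2. Comparison

**Lemma 5.2.** *We have $\Pi\varphi\Pi\lesssim Z$.*

*Proof.* Let $\Lambda\ge1$ be the least number with $\Pi\varphi\Pi\le\Lambda Z$. Apply Lemma 2.7 with $\Psi'=V\Pi|\varphi\rangle$. By (5) and Lemma 5.1, $r\operatorname{Tr}[\Omega P_rH_{r/\Lambda}]\lesssim\varepsilon$.

For $r$ as in (4), put $\xi=r\,\Pi\Omega P_r\Pi$. Then $\xi\le r\Omega$ and $\xi\le\nu e^{\beta n}\Theta$. Moreover, $r\Omega P_r\le\varphi$, and $\Pi H\Pi\le2H+2(\mathbf 1-\Pi)$ whenever $0\le H\le\mathbf 1$. Hence $\operatorname{Tr}[\xi H_{r/\Lambda}]\lesssim\varepsilon$.

Let $q$ be the largest element of $\mathcal Q$ not exceeding $\max\{\varepsilon,r/\sqrt\Lambda\}$. Then $r/q\lesssim\sqrt\Lambda$. We also have $\operatorname{Tr}[\xi F_q]\lesssim\sqrt\Lambda\,\varepsilon$:

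- If $r\le\sqrt\Lambda\,\varepsilon$, this follows from $\operatorname{Tr}\xi\le r$.
- Otherwise $q\le r/\sqrt\Lambda$, and (10) gives $F_q\lesssim H_q\le\sqrt\Lambda\,H_{r/\Lambda}$.

By (S4) and $\xi\le\nu e^{\beta n}\Theta$, we get $\xi^{1/2}Y_q\xi^{1/2}\lesssim\sqrt\Lambda$. Therefore $\xi\lesssim\sqrt\Lambda\,Y_q^{-1}\le\sqrt\Lambda\,Z$. The first case also covers $\xi=\varepsilon\Omega\Pi$, with $r=\varepsilon$.

Summing the $O(n)$ terms of (4) gives $\Pi\varphi\Pi\lesssim\sqrt\Lambda\,Z$. Thus $\Lambda\lesssim\sqrt\Lambda$, and $\Lambda\lesssim1$. ∎

### 5.3. The code

*Proof of Proposition 3.2.* If $\operatorname{Tr}[\varphi\Pi]<1/2$, then $\varepsilon\gtrsim1$ and there is nothing to prove. Otherwise Lemma 5.2 shows that $z=\operatorname{Tr}Z$ satisfies $1\lesssim z\le|\mathcal Q|$.

Apply Lemma 2.8 with $\xi_q=Y_q^{-1}$, and put $\Psi=V|\zeta\rangle$. By the fixed-point equation and (S4),
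$$
\Psi_{\mathsf E^n}=\rho/z,\qquad\zeta_{\mathsf R'}\lesssim\Xi,\qquad\langle\Psi|h(\mathbb X)^\kappa|\Psi\rangle\lesssim\varepsilon.\tag{18}
$$

**Step 1: The output is typical.** Let $P_{\mathsf B}=\{2\sigma\ge\Omega_{\mathsf B}\}$. The operators $\sigma$ and $\Omega_{\mathsf B}$ commute, so
$$
\mathbf 1-P_{\mathsf B}\le2\,\Omega_{\mathsf B}^{-1}\int_{\tau\notin U}\tau^{\otimes n}\,d\tau.
$$
As in [24], put $A=\big((\sigma_\star^{1/2}\tau\sigma_\star^{1/2})^{1/2}\big)^{\otimes n}$. By (S1),
$$
\operatorname{Tr}[\sigma_\star^{\otimes n}\Omega_{\mathsf B}^{-1}\tau^{\otimes n}]=\operatorname{Tr}[\Omega_{\mathsf B}^{-1}A^2]\lesssim(\operatorname{Tr}A)^2.
$$
Outside $U$, the fidelity with $\sigma_\star$ is bounded away from one. Hence $\operatorname{Tr}[\sigma_\star^{\otimes n}(\mathbf 1-P_{\mathsf B})]\lesssim e^{-b'n}$, with $b'>0$ depending on $\eta$.

Now $\Psi_{\mathsf B^n}\lesssim e^{\beta n}\bigotimes_j\mathcal N(\theta_j)$. The permutation average of this product is at most
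$$
\nu\Big(\sum_x\frac{n_x}{n}\mathcal N(\theta_x)\Big)^{\otimes n}\le\nu e^{O(\delta)n}\sigma_\star^{\otimes n}.
$$
Since $P_{\mathsf B}$ is permutation invariant, $\|(\mathbf 1-P_{\mathsf B})\Psi\|^2\lesssim\varepsilon$ for small $\beta$ and $\delta$.

**Step 2: Truncation.** Put $\Phi=P_{\mathsf B}\{\mathbf 1\ge\mathbb X\}\Psi$; the two projections commute. Since $\min\{1,\sqrt x\}\le2h(x)^\kappa$, we obtain from (18) that
$$
\|\Psi-\Phi\|^2\lesssim\varepsilon,\qquad\langle\Phi|\mathbb X^{1/2}|\Phi\rangle\lesssim\varepsilon.\tag{19}
$$
The product of the projections has the form $\sum_iT_i\otimes\Pi_i$, where the $\Pi_i$ are the at most $\nu$ spectral projections of $\rho$. The Cauchy–Schwarz inequality gives $\Phi_{\mathsf E^n}\le\nu\Psi_{\mathsf E^n}$.

Regard $\Psi$ and $\Phi$ as matrices $\hat\Psi$ and $\hat\Phi$, with rows indexed by $\mathsf R'\mathsf B^n$ and columns by $\mathsf E^n$. Put $\omega=\hat\Psi\hat\Psi^\dagger$ and $Y=\hat\Phi|\hat\Psi|^{-1}\hat\Phi^\dagger$. Then
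$$
\omega^{1/2}-Y=(\hat\Psi-\hat\Phi)|\hat\Psi|^{-1}\hat\Psi^\dagger+\hat\Phi|\hat\Psi|^{-1}(\hat\Psi-\hat\Phi)^\dagger.
$$
Since $\|\hat\Phi|\hat\Psi|^{-1}\|^2\le\nu$, we have $\|\omega^{1/2}-Y\|_2^2\lesssim\varepsilon$.

For $B=\operatorname{Tr}_{\mathsf R'}[\zeta_{\mathsf R'}^{1/2}Y]\ge0$, the estimates (18) and (19) and the definition of $P_{\mathsf B}$ give
$$
\operatorname{Tr}[B\,\Omega_{\mathsf B}^{1/2}]=\big\langle\Phi\big|\zeta_{\mathsf R'}^{1/2}\otimes\Omega_{\mathsf B}^{1/2}\otimes\Psi_{\mathsf E^n}^{-1/2}\big|\Phi\big\rangle\lesssim\frac{\langle\Phi|\mathbb X^{1/2}|\Phi\rangle}{\sqrt{\varepsilon M}}\lesssim\sqrt{\frac{\varepsilon}{M}}.
$$

**Step 3: Coding.** Obtain the shared state $\vartheta$ from $\zeta$ by permuting the channel inputs uniformly at random and recording the permutation in Bob's register. Apply Lemma 2.6 with the operator $(n!)^{-1/2}\sum_\pi|\pi\rangle\langle\pi|\otimes\pi Y\pi^\dagger$. This gives
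$$
\varepsilon_{\rm PB}(n,M')\lesssim\varepsilon+M'\|\bar B\|_2^2,
$$
where $\bar B$ is the permutation average of $B$. Applying (S1) to $\bar B^2$ and taking square roots yields $\bar B\lesssim\|\bar B\|_2\,\Omega_{\mathsf B}^{1/2}$. Hence
$$
\|\bar B\|_2\lesssim\operatorname{Tr}[B\,\Omega_{\mathsf B}^{1/2}]\lesssim\sqrt{\varepsilon/M},
$$
which completes the proof. ∎

## 6. The Reliability Function

Theorem 2.3 uses a second fixed point. Its defining map is chosen so that tensor products of fixed points dominate every good input.

*Proof of Theorem 2.3.* **Step 1: One block.** Drop the index $i$. Use a single class and the isometry of the whole channel. In (3), take $\gamma=\varepsilon M$ and $\sigma=\Omega_{\mathsf B}$. Put $\varepsilon'=\varepsilon/g$ and $\mathcal Q=\{\varepsilon',2\varepsilon',4\varepsilon',\dots\}\cap[\varepsilon',1]$. Define
$$
N_q=H_q(\varepsilon'+qH_q)^{-1},\qquad N=\mathbf 1+\sum_{q\in\mathcal Q}N_q.
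$$
The operator $N_q$ is the parallel sum of $q^{-1}$ and $H_q/\varepsilon'$, so it is bounded by each of them. Brouwer's theorem on the symmetric operators with $\varepsilon'\Omega/3\le Z\le\Omega$ gives a solution of $Z=\Omega N^{-1}$.

Put $\xi_q=\Omega(q^{-1}+H_q/\varepsilon')^{-1}$. We claim that
$$
Z\le6\sum_q\xi_q.\tag{20}
$$
The argument is the fundamental lemma of interpolation theory [26]. Given a vector $u$, split $u=a_q+b_q$ so that
$$
\langle u|N_q|u\rangle=q^{-1}\|a_q\|^2+\langle b_q|H_q|b_q\rangle/\varepsilon'.
$$
For the largest $q$, set $a_{2q}=u$ and $b_{2q}=0$. Put $u_{\varepsilon'}=a_{2\varepsilon'}$, and $u_q=a_{2q}-a_q=b_q-b_{2q}$ for $q>\varepsilon'$. Then $u=\sum_qu_q$. Since $H_q\le H_{2q}\le\mathbf 1$,
$$
\sum_q\langle u_q|q^{-1}+H_q/\varepsilon'|u_q\rangle\le6\langle u|N|u\rangle.
$$
The minimum of the left side over all decompositions of $u$ is the quadratic form of $\Omega(\sum_q\xi_q)^{-1}$. This proves (20).

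Apply Lemma 2.8 to these $\xi_q$. Let $\Psi=V|\zeta\rangle$, let $\omega=\Psi_{\mathsf R'\mathsf B^n}$, and let $\varsigma=\varepsilon M\,\zeta_{\mathsf R'}\otimes\Omega_{\mathsf B}$. By (20), $\varsigma\otimes\Psi_{\mathsf E^n}^{-1}\le6|\mathcal Q|\mathbb X$. With (S4), this gives
$$
\langle\Psi|h(\varsigma\otimes\Psi_{\mathsf E^n}^{-1})|\Psi\rangle\le6|\mathcal Q|^2\varepsilon'/z.
$$
In terms of the spectral projections of $\omega$ and $\varsigma$, the left side is $\sum_{a,b}\frac{ab}{a+b}\operatorname{Tr}[\{\omega=a\}\{\varsigma=b\}]$. The harmonic-mean bound [25, Theorem 4.2] states that twice this sum bounds $\operatorname{Tr}[\omega(\mathbf 1-T)]+\operatorname{Tr}[\varsigma T]$ for the Holevo–Helstrom test $T=\{\omega\ge\varsigma\}$.

The operator $\operatorname{Tr}_{\mathsf R'}[\zeta_{\mathsf R'}T]$ is permutation invariant. By (S1), its norm is at most $12\nu|\mathcal Q|^2/(gzM)$. If $gz>12\nu|\mathcal Q|^2$, this test would show that $\varepsilon_{\rm MC}(n,M)<\varepsilon$. Therefore
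$$
\operatorname{Tr}Z\le6z\le72\nu|\mathcal Q|^2/g.\tag{21}
$$
For large $c$, (21) and (S1) give $Z\le\Omega/2$. Thus $N\ge2$, and so $N\le2\sum_qN_q$.

**Step 2: Several blocks.** Take the blocks as classes. Let $Z$, $\Omega$ and $\sigma$ be the tensor products, and $\nu$, $\gamma$ and $\varepsilon'$ the products, of the objects from Step 1. Define $H_q$ by (3).

Fix $q>0$. If $\prod_iq_i\ge q$, then $\bigotimes_iN_{i,q_i}\le q^{-1}$. Otherwise $h(xy)\ge h(x)h(y)$ gives $\bigotimes_iN_{i,q_i}\le H_q/\varepsilon'$. Hence
$$
Z^{-1}\le\Big(\prod_i2|\mathcal Q_i|\Big)\Omega^{-1}\big(q^{-1}+H_q/\varepsilon'\big).\tag{22}
$$

Suppose that the theorem fails. Then (2) has a symmetric feasible point with input $\varphi$, message size $\prod_ig_iM_i=\gamma/\varepsilon'$, and error at most $\varepsilon'$. Let $\Lambda\ge1$ be the least number with $\varphi\le\Lambda Z$. Lemma 2.7 with $\Psi'=\Psi$ gives $r\operatorname{Tr}[\Omega P_rH_{r/\Lambda}]\le4\varepsilon'$. By (S4) and (22) with $q=r/\sqrt\Lambda$,
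$$
r\Omega P_r\le5\nu\sqrt\Lambda\Big(\prod_i2|\mathcal Q_i|\Big)Z.
$$
Also $\varepsilon'\Omega\le3^kZ$, and (4) with threshold $\varepsilon'$ has at most $\prod_i(1+\log_2(\nu_i/\varepsilon_i'))$ layers. Summing them and solving for $\Lambda$ gives $\Lambda\le\prod_i(2\nu_i|\mathcal Q_i|)^{c_0}$, with an absolute constant $c_0$.

Since $|\mathcal Q_i|\le1+\log_2(g_i/\varepsilon_i)$, inequality (21) now yields $1=\operatorname{Tr}\varphi\le\Lambda\operatorname{Tr}Z<1$ for large $c$. This is a contradiction. ∎

*Proof of Theorem 2.4.* For $R>R_0$, put $e_n(R)=-\frac1n\log\varepsilon_{\rm MC}(n,\lceil e^{nR}\rceil)$ and $\bar E=\limsup_ne_n$. By (8), $e_n(R)\le\delta$ for large $n$. By Theorem 2.2,
$$
0\le\bar E(R)-\bar E(R')\le R'-R\qquad(R'\ge R).
$$

Apply Theorem 2.3 to $k$ blocks of a fixed large length $n$, so that $\log g_i=O(\log n)$. Let $k\to\infty$ and use monotonicity in the blocklength. This gives
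$$
\bar E\big(R+O(n^{-1}\log n)\big)\le e_n(R)+O(n^{-1}\log n).
$$
Consequently $\bar E(R)\le e_n(R)+O(n^{-1}\log n)$. So $e_n(R)$ converges, and $\varepsilon_{\rm MC}\lesssim e^{-nE(R)}$. Theorem 2.2 transfers both statements to the other three error probabilities.

Theorem 2.3 for two blocks of equal length gives midpoint convexity, and continuity gives convexity. Finally, the optimal assisted infidelity for a system of dimension $m$ equals $\varepsilon_{\rm EA}(n,m^2)$ [18]. ∎

## 7. Conclusions

For finite-dimensional channels with positive dispersion, and at rates close to capacity, we determined the optimal entanglement-assisted error probability up to a polynomial factor. Position-based coding attains it, and the semidefinite program (2) evaluates it. After symmetrization, the variables of that program lie in spaces of dimension polynomial in $n$.

Two limitations remain. The rate $R_0$ comes from compactness and perturbation arguments, so the true critical rate is not identified. The function $E(R)$ is given as a limit, and we do not claim that it equals a single-letter or regularized Rényi expression.

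## Appendix A. Capacity-Achieving Inputs

*Proof of Lemma 3.1.* Let $S$ be the von Neumann entropy and $\mathcal N^c$ the complementary channel. The function $S(\mathsf B|\mathsf E)_\tau=S(\tau)-S(\mathcal N^c(\tau))$ is concave, and
$$
D(\omega^\tau\|\tau^T\otimes\sigma)=S(\mathsf B|\mathsf E)_\tau-\operatorname{Tr}[\mathcal N(\tau)\log\sigma].
$$
By strict concavity of $S$, all maximizers $\tau_\star$ of $I$ have the same output $\sigma_\star$. For $\tau_t=(1-t)\tau_\star+t\tau$, concavity gives
$$
C\ge I(\tau_t)\ge(1-t)C+t\,D\big(\omega^\tau\|\tau^T\otimes\mathcal N(\tau_t)\big).
$$
Letting $t\downarrow0$ yields $D(\omega^\tau\|\tau^T\otimes\sigma_\star)\le C$. For invertible $\tau$, this forces $\sigma_\star>0$.

A block-diagonal input $\bigoplus_xp_x\theta_x$ has the joint output $\bigoplus_xp_x\omega^{\theta_x}$. If it achieves capacity, then $I_x(\theta_x)=C$ whenever $p_x>0$. Fix such a letter and drop it from the notation for $\theta$, $\rho$, $V$, $L$ and $Q$.

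We use the following consequence of irreducibility. If $(\mathbf 1\otimes w)V=Vu$, where $u$ and $w$ are both projections or both unitaries, then $u$ commutes with the range of $\mathcal N^\dagger$ on $\mathsf A_x$. So $u$ is a scalar.

*Full rank.* Let $P\ne0$ and $P'$ be the kernel projections of $\theta$ and $\rho$. Mixing $\theta$ with $P/\operatorname{Tr}P$ in proportion $t$ changes $I_x$ by at least $(1-a)\,t\log(1/t)-O(t)$, where $a=\operatorname{Tr}[P'\mathcal N^c(P)]/\operatorname{Tr}P$. Maximality forces $a=1$. Then $(\mathbf 1\otimes P')V=VP$, so $P$ is a scalar, which is impossible. Hence $\theta>0$.

Stationarity at an interior maximum now reads
$$
-\log\theta+\mathcal N^{c\dagger}(\log\rho)-\mathcal N^\dagger(\log\sigma_\star)=C\quad\text{on }\mathsf A_x,
$$
which is $V^\dagger LV=-\log\theta$.

*Uniqueness.* The last identity gives
$$
C-I_x(\tau)=D(\tau\|\theta)-D(\mathcal N^c(\tau)\|\rho).
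$$
Any other maximizer $\tau$ is invertible by the same argument, and it attains equality in data processing. Petz's theorem [27] then gives
$$
\mathcal N^{c\dagger}\big(\mathcal N^c(\tau)^{it}\rho^{-it}\big)=\tau^{it}\theta^{-it}\qquad(t\in\mathbb R).
$$
If the compression $u=V^\dagger(\mathbf 1\otimes w)V$ of a unitary is unitary, then $(\mathbf 1\otimes w)V=Vu$. Thus every $\tau^{it}\theta^{-it}$ is a scalar, and $\tau=\theta$.

*Variance.* On the vector $V|\theta\rangle$, the operators $\log\omega^\theta$ and $\log\rho$ act identically. Therefore
$$
\big(\log\omega^\theta-\log(\theta^T\otimes\sigma_\star)-C\big)V|\theta\rangle=-(LV+V\log\theta)|\theta\rangle=-(\mathbf 1-VV^\dagger)LV|\theta\rangle.
$$
The squared norm of this vector is $\operatorname{Tr}[\theta Q]$. Averaging over $x$ proves the second item. ∎

## References

1. R. G. Gallager, *IEEE Trans. Inf. Theory* 11, 3 (1965).
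2. C. E. Shannon, R. G. Gallager and E. R. Berlekamp, *Inf. Control* 10, 65 (1967).
3. M. Dalai, *IEEE Trans. Inf. Theory* 59, 8027 (2013).
4. H.-C. Cheng, M.-H. Hsieh and M. Tomamichel, *IEEE Trans. Inf. Theory* 65, 2872 (2019).
5. J. M. Renes, "Tight lower bound on the error exponent of classical-quantum channels," *IEEE Trans. Inf. Theory* 71 (2025).
6. K. Li and D. Yang, *Phys. Rev. Lett.* 134, 010802 (2025).
7. H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232.
8. C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, *IEEE Trans. Inf. Theory* 48, 2637 (2002).
9. A. Anshu, R. Jain and N. A. Warsi, *IEEE Trans. Inf. Theory* 65, 1287 (2019).
10. W. Matthews and S. Wehner, *IEEE Trans. Inf. Theory* 60, 7317 (2014).
11. H.-C. Cheng and M. Berta, "Superadditivity for entanglement-assisted communication," arXiv:2607.15151.
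12. M. K. Gupta and M. M. Wilde, *Commun. Math. Phys.* 334, 867 (2015).
13. K. Li and Y. Yao, *IEEE Trans. Inf. Theory* 70, 5017 (2024).
14. A. Oufkir and M. Berta, "Quantum channel coding: approximation algorithms and strong converse exponents," arXiv:2410.21124.
15. N. Datta, M. Tomamichel and M. M. Wilde, *Quantum Inf. Process.* 15, 2569 (2016).
16. K. Fang and Z. Song, "Second-order entanglement-assisted classical capacity," arXiv:2612.20511.
17. X. Wang, W. Xie and R. Duan, *IEEE Trans. Inf. Theory* 64, 640 (2018).
18. D. Leung and W. Matthews, *IEEE Trans. Inf. Theory* 61, 4486 (2015).
19. M. Christandl, R. König and R. Renner, *Phys. Rev. Lett.* 102, 020504 (2009).
20. M. Hayashi, *Commun. Math. Phys.* 289, 1087 (2009).
21. A.-A. A. Jucys, *Rep. Math. Phys.* 5, 107 (1974).
22. C. Stein, *Approximate Computation of Expectations*, IMS (1986).
23. G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, *IEEE Trans. Inf. Theory* 67, 6627 (2021).
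24. J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *IEEE Trans. Inf. Theory* 63, 5628 (2017).
25. H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.
26. J. Bergh and J. Löfström, *Interpolation Spaces*, Springer (1976), Section 3.3.
27. D. Petz, *Rev. Math. Phys.* 15, 79 (2003).
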